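\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\F}{\mathrm{F}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{The Exact Threshold for Resolving Close Spikes in Regular Spiked Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\markboth{Preprint January 2027}{}
\maketitle

\begin{abstract}
In the spiked mixture model (SMM), each observation is one of $K$ signals, randomly scaled and corrupted by Gaussian noise. Delacour and Van de Plas showed that, as the ratio of dimension to sample size tends to $\gamma$, the sample covariance has a second outlier exactly when $\lambda_2>\sqrt\gamma$. Here $\lambda_1\ge\lambda_2$ are the top eigenvalues of a weighted Gram matrix of the signals. We ask how far this condition can be relaxed if the goal is to resolve the signals, that is, to find a direction correlated with their differences. We study regular mixtures, in which all signals have the same inner product with their mean and $\lambda_1>\lambda_2>0$. For these, a reweighted covariance matrix resolves the signals as soon as $\lambda_2>\sqrt{\gamma/(1+2m^2)}$, where $m=(\lambda_1^2-\gamma)_+/(\lambda_1^2+\lambda_1)$. For uniformly oriented signals, we prove that no estimator, efficient or not, succeeds at or below this threshold in two settings: two equally likely signals, or any number of signals with $\lambda_2$ below a constant that depends only on the mixture probabilities. In both settings the sample size required by the eigenvalue criterion can be divided by exactly $1+2m^2$, evaluated at the threshold. This factor has supremum $3$. An example with many signals shows that the lower bound fails without some restriction.
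\end{abstract}

\section{Introduction}

Measurements in imaging mass spectrometry and hyperspectral imaging have many features, and each is often dominated by one of a few underlying signals. The spiked mixture model (SMM) \cite{smm} describes such data. When the signals, or spikes, resemble one another, their common part is easy to find and the difficulty lies in telling them apart.

Principal component analysis (PCA) is the usual first tool. When the dimension $d$ and the sample size $n$ grow with $d/n\to\gamma$, a spike produces an outlying sample eigenvalue only if its strength exceeds $\sqrt\gamma$. This is the Baik--Ben Arous--P\'ech\'e (BBP) transition \cite{bbp}. Delacour and Van de Plas \cite{source} established its analogue for the SMM: the $j$th eigenvalue leaves the bulk exactly when $\lambda_j>\sqrt\gamma$, where $\lambda_j$ is the $j$th eigenvalue of a $K\times K$ Gram matrix. If $\lambda_1>\sqrt\gamma\ge\lambda_2$, the extreme eigenvalues therefore report a single spike.

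In this paper, we determine how far the condition $\lambda_2>\sqrt\gamma$ can be improved. We work with \emph{regular} mixtures, a class that contains equally strong, equally likely spikes with a common positive correlation. The improvement comes from the fact that an observation scales the common part of its spike and the distinguishing part by the same random factor. A large score on the first principal component thus marks an observation that is informative about the differences. Weighting observations accordingly lowers the threshold to $\sqrt{\gamma/(1+2m^2)}$, where $m$ is the squared correlation between the score and the scaling factor.

Our main result is a matching lower bound against all estimators, for uniformly oriented spikes. It covers regular mixtures of two equally likely spikes at every strength and correlation. It also covers regular mixtures of any $K$ spikes when $\lambda_2$ is small, which means that the spikes are close together.

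Section~\ref{sec:model} states the two theorems and section~\ref{sec:proof} proves them. Appendices~\ref{app:A} and~\ref{app:B} contain the cited results and two finite-dimensional computations. Appendix~\ref{app:C} shows that exhaustive search beats the threshold when there are many spikes.

\subsection{Related Works}

Whether the \emph{first} spectral threshold is information-theoretically optimal has been studied for many priors \cite{pwbm,banks}, and recently for multi-view models \cite{ysl}. Those lower bounds show that nothing can be estimated. Ours must hold while one direction is already estimated with non-trivial, imperfect accuracy. We start from the variational formula for the mutual information in low-rank matrix estimation, proved by Miolane \cite{miolane}; see also Reeves \cite{reeves}. The formula leaves a non-concave maximization over matrices, and our work is to solve it globally.

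It is known that dependence between latent variables can help. Troiani \emph{et al.} \cite{troiani} describe how learned directions make others accessible to approximate message passing in multi-index models. A linear stability calculation of their kind suggests our threshold, but such a calculation does not bound general estimators. Mendes \emph{et al.} \cite{mendes} study two uncorrelated latent variables with $\E[u_1^ju_2]\neq0$ for some $j$, and find that both directions become recoverable together. They leave open dependent variables for which all these moments vanish. Regular mixtures have latent variables of that kind. Our model differs from theirs, because their hidden direction is whitened.

Our weights have the form found by Mondelli and Montanari \cite{mm}, building on Lu and Li \cite{luli}; see \cite{kzm,kmp} for multi-index models. In those works each weight depends on an observed response. Ours depend on an eigenvector of the same data matrix. We handle this by conditioning on that eigenvector, an idea used by Montanari and Venkataramanan \cite{mv}.

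\subsection{Notation}
\begin{itemize}
\item $e_j$ is the $j$th standard basis vector, and $\lambda_j(A)$ is the $j$th largest eigenvalue of a symmetric matrix $A$.
\item $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_\F$ are the Euclidean, operator and Frobenius norms, and $\preceq$ is the semidefinite order.
\item For a unit vector $x$, we write $P_x^\perp=I-xx^\T$. For a real number $x$, we write $(x)_+=\max(x,0)$.
\item $\KL(\xi)$ is the relative entropy of the law of a random vector or matrix $\xi$ with respect to the standard Gaussian law.
\item Limits of random quantities are in probability, as $d,n\to\infty$ with $d/n\to\gamma\in(0,\infty)$ and all other parameters fixed.
\end{itemize}

\section{The spiked mixture model and its resolution threshold}\label{sec:model}

Fix $K\geq2$, probabilities $\pi_k>0$ with minimum $\pi_{\min}$, strengths $\beta_k>0$, and a correlation matrix with entries $\theta_{k,l}\in[0,1]$. The spikes are $s_k=\sqrt{\beta_k}v_k\in\R^d$, where $(v_1,\dots,v_K)$ is a uniformly random rotation of a tuple of unit vectors with $v_k\cdot v_l=\theta_{k,l}$. We observe
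\begin{equation}\label{eq:model}
y_i=\alpha_is_{z_i}+\varepsilon_i,\qquad \alpha_i\sim\N(0,1),\quad \mathbb P(z_i=k)=\pi_k,\quad\varepsilon_i\sim\N(0,I_d),\qquad 1\le i\le n,
\end{equation}
with all these variables independent. Let $Y=[y_1\cdots y_n]$ and $S=YY^\T/n$. As in \cite{source}, let $L_{k,l}=\theta_{k,l}\sqrt{\pi_k\pi_l\beta_k\beta_l}$. Put $\lambda_j=\lambda_j(L)$ and $r=\operatorname{rank}L$.

Let $\bar s=\sum_k\pi_ks_k$. We call the mixture \emph{regular} if
\[
s_k\cdot\bar s\ \text{ does not depend on }k,\qquad\text{and}\qquad\lambda_1>\lambda_2>0 .
\]
The basic example has $\pi_k=1/K$, $\beta_k=\beta$, and $\theta_{k,l}=\theta\in(0,1)$ for $k\ne l$. Then
\begin{equation}\label{eq:equi}
\lambda_1=\beta\,\frac{1+(K-1)\theta}{K},\qquad\lambda_2=\dots=\lambda_K=\beta\,\frac{1-\theta}{K}.
\end{equation}
Every regular mixture of two equally likely spikes has this form.

Let $\Pi$ be the orthogonal projector onto the span of the differences $s_k-s_l$. An \emph{estimator} is a unit vector $\hat x\in\R^d$ that is a measurable function of $Y$ and the parameters. It \emph{resolves} the spikes if $\|\Pi\hat x\|\ge c$ with probability tending to one, for some $c>0$. Define
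\begin{equation}\label{eq:mq}
m=\frac{(\lambda_1^2-\gamma)_+}{\lambda_1^2+\lambda_1},\qquad
q=\frac{(\lambda_1^2-\gamma)_+}{\lambda_1^2+\gamma\lambda_1},\qquad
\lambda_*=\sqrt{\frac{\gamma}{1+2m^2}} .
\end{equation}
Since $m$ is non-increasing in $\gamma$, the equation $\gamma=\lambda_2^2(1+2m^2)$ has a unique root $\gamma_*$. It satisfies $\lambda_2^2<\gamma_*<\min(\lambda_1^2,3\lambda_2^2)$, and $\lambda_2>\lambda_*$ is equivalent to $\gamma<\gamma_*$.

Let $\hat v$ be the top eigenvector of $S$, and let $t_i=\hat v\cdot y_i/\sqrt{\lambda_1(S)}$ be the normalized scores. The reweighted covariance matrix is
\begin{equation}\label{eq:weighted}
\tilde S=\frac1n\sum_{i=1}^n\omega(t_i)\,P_{\hat v}^\perp y_iy_i^\T P_{\hat v}^\perp,\qquad
\omega(t)=\frac{\lambda_*f(t)}{1+\lambda_*f(t)},\qquad f(t)=1-m+mt^2 .
\end{equation}
Inside expectations, $f$ and $\omega$ are evaluated at $t\sim\N(0,1)$. For $\ell\ge1$, set
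\[
\zeta(\ell)=\ell\Big(\gamma+\E\frac{\omega}{\ell-\omega}\Big).
\]
We have $\omega/(1-\omega)=\lambda_*f$, $\E f=1$ and $\E f^2=1+2m^2$. Hence $\zeta(1)=\gamma+\lambda_*$, and $\zeta'(\ell)=\gamma-\E[\omega^2/(\ell-\omega)^2]$ is zero at $\ell=1$ and positive for $\ell>1$.

\begin{theorem}[Reweighted phase transition]\label{thm:upper}
Consider a regular SMM with $\lambda_1>\sqrt\gamma$.
\begin{itemize}
\item For each $j\ge2$ with $\lambda_j>\lambda_*$, we have $\lambda_{j-1}(\tilde S)\to\zeta(\ell_j)>\gamma+\lambda_*$, where $\ell_j>1$ is the unique solution of $\lambda_j\E[f\omega/(\ell_j-\omega)]=\gamma$.
\item All other eigenvalues of $\tilde S$ are at most $\gamma+\lambda_*+o_P(1)$.
\item If $\lambda_2>\lambda_*$, the top eigenvector $\tilde v$ of $\tilde S$ resolves the spikes, with $\|\Pi\tilde v\|\ge1-\sqrt{\zeta(1)/\zeta(\ell_2)}-o_P(1)$.
\end{itemize}
\end{theorem}

\begin{theorem}[Lower bound for all estimators]\label{thm:lower}
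There is a constant $c_0>0$, depending only on $\pi_{\min}$, with the following property. Consider a regular SMM such that
\begin{itemize}
\item[(i)] $K=2$ and $\pi_1=\pi_2=1/2$, or
\item[(ii)] $\lambda_2\le c_0$.
\end{itemize}
If $\lambda_2\le\lambda_*$, then $\|\Pi\hat x\|\to0$ for every estimator $\hat x$.
\end{theorem}

Neither case restricts $\lambda_1$ beyond $\lambda_1>\lambda_2$. In both, the spikes can be resolved if and only if $\lim n/d>1/\gamma_*$, whereas $S$ has a second outlier only if $\lim n/d>1/\lambda_2^2$. The ratio of these sample sizes is $1+2m^2$, evaluated at $\gamma_*$. It is always below $3$, and it tends to $3$ as $\lambda_1\to\infty$ with $\lambda_2$ fixed. The table evaluates the formulas for two equally likely spikes.

\begin{center}
\begin{tabular}{cc|ccc}
$\beta$&$\theta$&$n/d$ for a second outlier of $S$&$n/d$ for resolution&ratio\\\hline
4&0.5&1&0.58&1.73\\
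4&0.9&25&11.17&2.24\\
10&0.9&4&1.53&2.61\\
100&0.99&4&1.35&2.96
\end{tabular}
\end{center}

\section{Decomposition of regular mixtures \& proof of the threshold}\label{sec:proof}

\subsection{Prelude (decomposition of the data matrix)}

Regularity gives $(s_k-\bar s)\cdot\bar s=0$. It also makes $(\sqrt{\pi_k})_k$ an eigenvector of $L$ with eigenvalue $\|\bar s\|^2$. This vector is positive and $L$ has non-negative entries, so $\|\bar s\|^2=\lambda_1$. The matrix $\sum_k\pi_ks_ks_k^\T$ has the same non-zero eigenvalues as $L$. Its eigenvectors form a uniformly random $d\times r$ orthonormal frame $V=[\bar s/\sqrt{\lambda_1},\,V_2]$, in which
\[
s_k=V\binom{\sqrt{\lambda_1}}{w_k},\qquad\sum_k\pi_kw_k=0,\qquad\sum_k\pi_kw_kw_k^\T=\Lambda_2:=\Diag(\lambda_2,\dots,\lambda_r),
\]
with deterministic $w_k\in\R^{r-1}$. Thus $\Pi=V_2V_2^\T$ and
\begin{equation}\label{eq:lowrank}
Y=VU^\T+X .
\end{equation}
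Here $X$ is standard Gaussian, and the rows of $U$ are independent copies of $u=\alpha(\sqrt{\lambda_1},w_z)$. The covariance of $u$ is $\Lambda=\Diag(\lambda_1,\dots,\lambda_r)$.

Let $(\sigma_1,\hat v,\hat u)$ be the top singular triple of $Y$, so that $t_i=\sqrt n\,\hat u_i$. Choose the sign so that $\sum_i\alpha_it_i\ge0$, which does not affect $\tilde S$. For $\lambda_1>\sqrt\gamma$, Theorem~\ref{thm:bgn} gives
\begin{equation}\label{eq:overlaps}
V^\T\hat v\hat v^\T V\to qe_1e_1^\T,\qquad U^\T\hat u/\sqrt n\to\sqrt{\lambda_1m}\,e_1 .
\end{equation}

The proofs rest on five facts.
\begin{enumerate}
\item Once the top singular triple is removed, the remaining noise can be treated as independent of the weights (section~\ref{sec:deflate}).
\item With independent noise, a diagonal $r\times r$ matrix locates the outliers of $\tilde S$ (section~\ref{sec:outliers}).
\item No estimator resolves the spikes if a certain potential has $qe_1e_1^\T$ as its only maximizer (section~\ref{sec:potential}).
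\item This is so in case (i) (section~\ref{sec:two}).
\item This is so in case (ii) (section~\ref{sec:close}).
\end{enumerate}

\subsection{Removing the top singular triple}\label{sec:deflate}

Assume $\lambda_1>\sqrt\gamma$, and let $\mathcal F=(U,V,\sigma_1,\hat v,\hat u)$. Define the following functions of $\mathcal F$:
\[
D=\Diag(\omega(t_i))_{i\le n},\quad D'=P_{\hat u}^\perp DP_{\hat u}^\perp,\quad
\tilde V=P_{\hat v}^\perp V,\quad O=\tilde V(\tilde V^\T\tilde V)^{-1/2},\quad H=P_{\hat u}^\perp U(\tilde V^\T\tilde V)^{1/2}.
\]
Then $P_{\hat v}^\perp VU^\T P_{\hat u}^\perp=OH^\T$. By \eqref{eq:overlaps}, $\tilde V^\T\tilde V\to I-qe_1e_1^\T$, and the last $r-1$ columns of $O$ equal $V_2+o_P(1)$.

\begin{lemma}\label{lem:scores}
For every continuous $g:[0,1]\to\R$,
\[
\frac1n\Tr g(D')\to\E g(\omega),\qquad
\frac1nH^\T g(D')H\to\Diag\Big(\frac{\gamma}{\lambda_1}\E g(\omega),\ \E[fg(\omega)]\,\Lambda_2\Big).
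\]
\end{lemma}
\begin{proof}
Given $U$, the law of $Y$ is invariant under right rotations that fix the columns of $U$. The component of $\hat u$ orthogonal to those columns therefore has a uniform direction. With \eqref{eq:overlaps}, this gives a coupling with standard Gaussians $(\xi_i)$, independent of $U$, for which
\[
\sum_i\big(t_i-\sqrt m\,\alpha_i-\sqrt{1-m}\,\xi_i\big)^2=o_P(n).
\]
Let $t=\sqrt m\,\alpha+\sqrt{1-m}\,\xi$. Then $\alpha=\sqrt m\,t+\sqrt{1-m}\,\xi'$, where $\xi'$ is standard Gaussian and independent of $t$. In particular $\E[\alpha^2\mid t]=f(t)$.

Let $H_i$ be the $i$th row of $H$. Since $\lambda_1(1-m)(1-q)=\gamma/\lambda_1$, the empirical law of $(t_i,H_i)$ converges, together with its second moments, to the law of
\[
\big(t,\ (\sqrt{\gamma/\lambda_1}\,\xi',\ \alpha w_z)\big).
\]
Given $t$, the second component has mean zero and covariance $\Diag(\gamma/\lambda_1,f(t)\Lambda_2)$. This proves both limits with $D$ in place of $D'$. It also proves $\hat u^\T D^jH/\sqrt n\to0$ for every $j\ge0$. By induction, $\|(D'^j-D^j)H\|_\F=o_P(\sqrt n)$, and polynomial approximation of $g$ gives the second limit. The first follows because $D'-D$ has rank at most two.
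\end{proof}

Put $Y^\perp=Y-\sigma_1\hat v\hat u^\T$, so that $\tilde S=Y^\perp D(Y^\perp)^\T/n$. With a standard Gaussian matrix $X'$ independent of $\mathcal F$, put $Y^\circ=P_{\hat v}^\perp(OH^\T+X')P_{\hat u}^\perp$.

\begin{lemma}[Fresh noise]\label{lem:fresh}
If a sequence of events has vanishing probability for $(\mathcal F,Y^\circ)$, then it has vanishing probability for $(\mathcal F,Y^\perp)$.
\end{lemma}
\begin{proof}
The Jacobian of the singular value decomposition of a $d\times n$ matrix is proportional to $\prod_{i<j}(\sigma_i^2-\sigma_j^2)\prod_i\sigma_i^{|n-d|}$. Compare this with the same formula in size $(d-1)\times(n-1)$. Given $\mathcal F$, the law of $Y^\perp$ has a density with respect to that of $Y^\circ$, and this density is proportional to
\[
\det(I-AA^\T/\sigma_1^2)\,\mathbf 1\{\|A\|_\op<\sigma_1\}.
\]
Let $\rho$ be as in Theorem~\ref{thm:bgn}, and choose $\epsilon>0$ with $(1-\epsilon)^2\rho(\lambda_1)>\rho(\lambda_2)$. Let $\mathcal C$ be the convex set $\{\|A\|_\op\le(1-\epsilon)\sigma_1\}$. By Lemma~\ref{lem:scores}, the squared singular values of $OH^\T/\sqrt n$ tend to $\gamma/\lambda_1<\sqrt\gamma$ and $\lambda_2,\dots,\lambda_r$. Theorem~\ref{thm:bgn} then shows that both $Y^\perp$ and $Y^\circ$ lie in $\mathcal C$ with probability tending to one.

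On $\mathcal C$, the gradient of the log-determinant is $-2(\sigma_1^2I-AA^\T)^{-1}A$. Its Frobenius norm is at most $2\sqrt d/(\epsilon\sigma_1)$. Extend the log-determinant from $\mathcal C$ to a function $\Gamma$ with this Lipschitz constant, and subtract a constant so that $\E[\Gamma(Y^\circ)\mid\mathcal F]=0$.

With probability tending to one, $\sigma_1\ge\sqrt n$ and $\mathbb P(Y^\circ\in\mathcal C\mid\mathcal F)\ge1/2$. Condition on such an $\mathcal F$. Gaussian concentration bounds $\E e^{2\Gamma(Y^\circ)}$ and $\E e^{-\Gamma(Y^\circ)}$ by a constant $C$. For any event $\mathcal A$, applying Cauchy--Schwarz to the numerator and the denominator gives
\[
\mathbb P(Y^\perp\in\mathcal A\cap\mathcal C)
\le\frac{\E[e^{\Gamma(Y^\circ)}\mathbf 1_{\mathcal A}(Y^\circ)]}{\E[e^{\Gamma(Y^\circ)}\mathbf 1_{\mathcal C}(Y^\circ)]}
\le4C^{3/2}\,\mathbb P(Y^\circ\in\mathcal A)^{1/2}.
\]
Averaging over $\mathcal F$ finishes the proof.
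\end{proof}

\subsection{Limits of the extreme eigenvalues of $\tilde S$}\label{sec:outliers}

We now prove Theorem~\ref{thm:upper}. By Lemma~\ref{lem:fresh} we may replace $Y^\perp$ by $Y^\circ$. We condition on $\mathcal F$, passing to subsequences along which the limits above hold almost surely. Choose an orthonormal basis of $\hat v^\perp$ that starts with the columns of $O$. In this basis,
\[
\tilde S=\frac1n\binom{Z}{X_0}D'\binom{Z}{X_0}^{\!\T},\qquad Z=H^\T+X_1,
\]
where $X_1\in\R^{r\times n}$ and $X_0\in\R^{(d-1-r)\times n}$ are independent standard Gaussian matrices.

Let $G=X_0D'^{1/2}/\sqrt n$. Lemma~\ref{lem:edge} gives $\|G\|_\op^2\le\zeta(1)+o_P(1)$. For $\ell>1$, the Schur complement of the lower block in $\zeta(\ell)I-\tilde S$ is
\[
\zeta(\ell)I_r-\frac1nZD'^{1/2}\big(I-G^\T G/\zeta(\ell)\big)^{-1}D'^{1/2}Z^\T .
\]
Since $Z$ is independent of $G$, Lemma~\ref{lem:edge} lets us replace the inverse by $(I-D'/\ell)^{-1}$. By Lemma~\ref{lem:scores} and Chebyshev's inequality for the terms containing $X_1$, the Schur complement tends to $\ell(\gamma I_r-\Psi(\ell))$, where
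\[
\Psi(\ell)=\Diag\Big(\frac\gamma{\lambda_1}\E\frac{\omega}{\ell-\omega},\ \E\Big[\frac{f\omega}{\ell-\omega}\Big]\Lambda_2\Big),
\qquad\Psi(1)=\gamma\Diag\Big(\frac{\lambda_*}{\lambda_1},\frac{\lambda_2}{\lambda_*},\dots,\frac{\lambda_r}{\lambda_*}\Big).
\]
Each diagonal entry of $\Psi$ decreases continuously and strictly to zero. The number of eigenvalues of $\tilde S$ above $\zeta(\ell)$ equals the number of negative eigenvalues of the Schur complement. Outside finitely many values of $\ell$, this number converges to $\#\{j:\Psi_{jj}(\ell)>\gamma\}$. As $\lambda_*<\lambda_1$, the first two claims follow.

Now delete coordinates $2,\dots,r$ from $\tilde S$. The Schur complement of what remains tends to $\ell(\gamma-\Psi_{11}(\ell))>0$, so the remaining matrix has norm at most $\zeta(1)+o_P(1)$. Write $\tilde v=v'+v''$, with $v''$ the part on the deleted coordinates. Then
\[
\sqrt{\lambda_1(\tilde S)}=\|\tilde S^{1/2}\tilde v\|\le\sqrt{\zeta(1)}+o_P(1)+\sqrt{\lambda_1(\tilde S)}\,\|v''\| .
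\]
Since $\|v''\|=\|\Pi\tilde v\|+o_P(1)$, the third claim follows.\hfill$\square$

\subsection{From estimators to a finite-dimensional potential}\label{sec:potential}

We turn to Theorem~\ref{thm:lower}. An estimator can ignore observations, so it suffices to treat $\gamma=\gamma_*$. For the rest of section~\ref{sec:proof} we assume
\begin{equation}\label{eq:critical}
\gamma=\lambda_2^2(1+2m^2)<\lambda_1^2 .
\end{equation}
For an $r\times r$ matrix $Q\succeq0$, choose $B$ with $B^\T B=Q$. Let $\xi=Bu+\varepsilon$, with $\varepsilon$ standard Gaussian, and define
\[
\psi(Q)=\KL(\xi),\qquad M(Q)=\E\big[\E[u\mid\xi]\,\E[u\mid\xi]^\T\big].
\]
These do not depend on the choice of $B$. For $0\preceq Q\prec I$, define
\[
\Phi_\gamma(Q)=\psi(Q)-\frac\gamma2h(Q),\qquad h(Q)=-\Tr Q-\log\det(I-Q)=\sum_{j\ge2}\frac{\Tr Q^j}{j}.
\]
By Theorem~\ref{thm:miolane}, $\KL(Y)/d\to\max\Phi_\gamma/\gamma$, and every maximizer satisfies
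\begin{equation}\label{eq:fixed}
M(Q)=\gamma Q(I-Q)^{-1}.
\end{equation}

\begin{lemma}\label{lem:reduction}
If $Q_*=qe_1e_1^\T$ is the only maximizer of $\Phi_\gamma$, then $\|\Pi\hat x\|\to0$ for every estimator $\hat x$.
\end{lemma}
\begin{proof}
The idea is that a better estimator would make additional observations raise $\KL(Y)$ faster than the formula allows.

Choose a unit vector $x'\perp\hat v$, a function of $Y$, with $\hat x\in\operatorname{span}(\hat v,x')$. Put $b=V^\T x'$ and $B=[\hat v,x']^\T V$. By \eqref{eq:overlaps}, it suffices to show that $b\to0$.

Fix $\gamma'<\gamma$, and draw $n'=\lfloor(1/\gamma'-1/\gamma)d\rfloor$ further observations $Y'$, with latent matrix $U'$. Let $\Xi=[\hat v,x']^\T Y'$. Given $(Y,V)$, its columns are independent copies of $Bu+\varepsilon$. The chain rule and data processing give
\[
\KL([Y,Y'])-\KL(Y)\ge\E\KL(\Xi\mid Y)=n'\E\psi(B^\T B)-I(B;\Xi\mid Y).
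\]
As $U'$ is independent of $(B,Y)$, the mutual information is at most $I(B;\Xi\mid Y,U')$. Given $U'$, the signal $BU'^\T$ lies in a space of dimension at most $2r$ and has norm at most $\|U'\|_\F$. The capacity of the Gaussian channel thus bounds the information by $r\E\log(1+\|U'\|_\F^2)=O(\log d)$.

Let $Q'$ maximize $\Phi_{\gamma'}$. Dividing by $n'$ and using $\max\Phi_\gamma\ge\Phi_\gamma(Q')$, we get
\[
\limsup\E\psi(B^\T B)\le\frac{\Phi_{\gamma'}(Q')/\gamma'-\Phi_\gamma(Q')/\gamma}{1/\gamma'-1/\gamma}=\psi(Q').
\]
The function $\psi$ is continuous, and $h$ diverges as $\|Q\|_\op\to1$. So every limit point of $Q'$ as $\gamma'\uparrow\gamma$ maximizes $\Phi_\gamma$. Hence $\limsup\E\psi(B^\T B)\le\psi(Q_*)$.

Relative entropy with respect to a product measure is superadditive, so
\[
\psi(B^\T B)\ge\psi(V^\T\hat v\hat v^\T V)+\psi(bb^\T).
\]
The first term tends to $\psi(Q_*)$, and therefore $\E\psi(bb^\T)\to0$. Since $\psi(bb^\T)$ is continuous and positive for $b\ne0$, we conclude that $b\to0$.
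\end{proof}

\begin{lemma}\label{lem:structure}
If $Q$ satisfies \eqref{eq:fixed}, its range is invariant under $\Lambda$. Moreover, either $Qe_1=0$ or $Q_{11}\ge q$.
\end{lemma}
\begin{proof}
Comparing the conditional mean with the best linear estimator gives
\[
M(Q)\succeq\Lambda Q^{1/2}(I+Q^{1/2}\Lambda Q^{1/2})^{-1}Q^{1/2}\Lambda.
\]
By \eqref{eq:fixed}, $M(Q)$ and $Q$ have the same range, which is therefore invariant. As $\lambda_1$ is simple, $e_1$ either is orthogonal to this range or belongs to it.

In the second case, let $x>0$ be the largest number with $Q\succeq xe_1e_1^\T$. We may take $\sqrt x\,e_1^\T$ as the first row of $B$, which shows $M(Q)\succeq\frac{\lambda_1^2x}{1+\lambda_1x}e_1e_1^\T$. Now $Q=M(\gamma I+M)^{-1}$, and this function of $M$ is operator monotone. The maximality of $x$ gives $x\ge\lambda_1^2x/(\gamma+\gamma\lambda_1x+\lambda_1^2x)$, that is, $x\ge q$.
\end{proof}

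Finally, consider $Q=xe_1e_1^\T$. Since $u_1$ is Gaussian,
\[
\varphi(x):=\Phi_\gamma(xe_1e_1^\T)=\tfrac12\big(\lambda_1x-\log(1+\lambda_1x)\big)-\tfrac\gamma2h(x).
\]
Put $\mu=\lambda_1x/(1+\lambda_1x)$ and $\bar m_j=\lambda_j/(1+\lambda_j)$. Then $\mu<\bar m_1$, and $x=q$ corresponds to $\mu=m$. Direct substitution gives
\begin{equation}\label{eq:scalar}
\frac{\gamma}{\lambda_1^2}=1-\frac m{\bar m_1},\qquad
\frac{\gamma x}{1-x}=\lambda_1\mu\,\frac{\bar m_1-m}{\bar m_1-\mu},\qquad
2\varphi'(x)=-\lambda_1\mu\,\frac{\mu-m}{\bar m_1-\mu}.
\end{equation}
So $q$ is the only maximizer of $\varphi$. To prove Theorem~\ref{thm:lower}, it remains to show that every maximizer of $\Phi_\gamma$ is a multiple of $e_1e_1^\T$.

\subsection{Two equally likely spikes}\label{sec:two}

In case (i) we show this for every solution of \eqref{eq:fixed}. By Lemma~\ref{lem:structure}, a solution is diagonal or positive definite. The symmetry $u_2\mapsto-u_2$ lets us assume $Q_{12}\ge0$. For $Q\succ0$, put
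\begin{gather}
P=\Lambda^{1/2}Q\Lambda^{1/2},\qquad\tilde M=\Lambda^{-1/2}M(Q)\Lambda^{-1/2},\nonumber\\
N=P(I+P)^{-1}=\begin{bmatrix}\mu&\varrho s\\\varrho s&\nu\end{bmatrix},\qquad s=\sqrt{\mu\nu},\qquad b_\pm=(1\pm\varrho)s.\label{eq:N}
\end{gather}
Here $0\le\varrho<1$, and $\varrho>0$ exactly when $Q_{12}>0$. The following lemma is proved in appendix~\ref{app:B}.

\begin{lemma}\label{lem:channel}
We have $0<b_\pm<1$ and
\[
\tilde M=N+\sum_\pm\frac{1\pm\varrho}2\,\frac{1-A_\pm}{1-b_\pm^2}\,c_\pm c_\pm^\T,\qquad
c_\pm=\begin{bmatrix}\sqrt\nu\,(1-(1\pm\varrho)\mu)\\\pm\sqrt\mu\,(1-(1\pm\varrho)\nu)\end{bmatrix},
\]
for numbers $A_\pm$ that satisfy
\[
(1-b_\pm^2)\sqrt{(1-b_+^2)(1-b_-^2)}\le A_\pm\le1,\qquad A_--A_+\le2\varrho s .
\]
\end{lemma}

\noindent$\bullet$ \textbf{Step 1: every solution is diagonal.} Suppose that $Q\succ0$ and $Q_{12}>0$. Write $\corr(A)=A_{12}/\sqrt{A_{11}A_{22}}$. In dimension two, $Q(I-Q)^{-1}$ is a positive multiple of $Q-(\det Q)I$. So \eqref{eq:fixed} forces
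\begin{equation}\label{eq:corr}
\corr(\tilde M)=\corr(M(Q))>\corr(Q)=\corr(P)=:\varrho_P .
\end{equation}
We prove the opposite inequality. In the same way, $P$ is a positive multiple of $N-(\det N)I$. Using $(1-a)(1-a')\le(1-\sqrt{aa'})^2$,
\[
\varrho_P=\frac{\varrho}{\sqrt{(1-\mu(1-\varrho^2))(1-\nu(1-\varrho^2))}}\ge\frac{\varrho}{1-s(1-\varrho^2)}\ge\varrho+\varrho s(1-\varrho^2).
\]
The function $\mathcal G(A)=A_{12}-\varrho_P\sqrt{A_{11}A_{22}}$ is homogeneous and subadditive on positive semidefinite matrices. With $p_\pm=(1-(1\pm\varrho)\mu)(1-(1\pm\varrho)\nu)$, we have $p_->0$ and
\[
\mathcal G(N)\le-\varrho s^2(1-\varrho^2),\qquad
\mathcal G(c_+c_+^\T)\le s(1-\varrho)\max(p_+,0),\qquad
\mathcal G(c_-c_-^\T)\le-s(1+\varrho)p_- .
\]
Let $\kappa_\pm=\max(p_\pm,0)/(1-b_\pm^2)$. The identity
\[
\frac{p_\pm}{1-b_\pm^2}=\frac{1-b_\pm}{1+b_\pm}-\frac{b_\pm}{1-b_\pm^2}\,\frac{(\sqrt\mu-\sqrt\nu)^2}{s}
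\]
and $b_+\ge b_-$ show that $0\le\kappa_+\le\kappa_-\le1$. Lemma~\ref{lem:channel} now gives
\[
\frac{\mathcal G(\tilde M)}{s(1-\varrho^2)}\le-\varrho s+\frac{(1-A_+)\kappa_+-(1-A_-)\kappa_-}2\le-\varrho s+\frac{\kappa_+(A_--A_+)}2\le0 .
\]
This contradicts \eqref{eq:corr}.

\medskip
\noindent$\bullet$ \textbf{Step 2: every diagonal solution has $Q_{22}=0$.} Suppose that $Q_{22}>0$, so that $0<\nu<1$. If $Q_{11}>0$, Lemma~\ref{lem:channel} with $\varrho=0$ gives
\[
\tilde M_{11}=\mu\big(1+c\nu^2(1-\mu)^2\big),\qquad\tilde M_{22}=\nu\big(1+c\mu^2(1-\nu)^2\big),\qquad0\le c\le1+\frac1{1-\mu\nu}.
\]
In particular $c(1-\mu)\le2-\mu$ and $c(1-\nu)\le2$. If $Q_{11}=0$, then $\mu=0$, and $\tilde M_{22}=\nu$ because $u_2$ is Gaussian. In either case, the $(2,2)$ entry of \eqref{eq:fixed} and \eqref{eq:critical} yield
\[
1+2m^2=\frac{\gamma}{\lambda_2^2}=\frac{\tilde M_{22}}{\nu}\Big(1-\frac\nu{\bar m_2}\Big)\le1-\nu+2\mu^2 .
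\]
So $\nu\le2(\mu^2-m^2)$, and in particular $\mu>m$. The $(1,1)$ entry of \eqref{eq:fixed} reads $(\tilde M_{11}/\mu)(\bar m_1-\mu)=\bar m_1-m$. Therefore
\[
\mu-m=c\nu^2(1-\mu)^2(\bar m_1-\mu)\le(2-\mu)(1-\mu)^2\nu^2 .
\]
The numbers $\mu(2-\mu)$ and $(1-\mu)^2$ sum to one, so their product is at most $1/4$. We obtain
\[
\nu\le4\mu(\mu-m)\le4\mu(2-\mu)(1-\mu)^2\nu^2\le\nu^2,
\]
which is impossible. This proves Theorem~\ref{thm:lower} in case (i).\hfill$\square$

\subsection{Perturbation analysis for close spikes}\label{sec:close}

In case (ii) we expand the potential around the single-spike model. At the threshold \eqref{eq:critical} the leading gain cancels against the penalty, so the error terms matter. The next lemma, proved in appendix~\ref{app:B}, controls them uniformly in the strength of the first direction.

\begin{lemma}\label{lem:expansion}
Let $\mu\in[0,1]$, and let $\delta_k\in\R^r$ satisfy $\sum_k\pi_k\delta_k=0$. Put $\Delta=\sum_k\pi_k\delta_k\delta_k^\T$, $\epsilon=\max_k\|\delta_k\|$ and $\epsilon_1=\max_k|\delta_k\cdot e_1|$. Let
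\[
\eta\sim\sum_k\pi_k\,\N\big(0,\ I+\sqrt\mu\,(e_1\delta_k^\T+\delta_ke_1^\T)+\delta_k\delta_k^\T\big).
\]
If $\epsilon\le1/10$, then for a constant $C$ depending only on $r$,
\[
\KL(\eta)\le\frac{1+2\mu^2}4\|\Delta\|_\F^2+C\mu\epsilon_1\epsilon^3+C\epsilon^6 .
\]
\end{lemma}

Below, constants depend only on $\pi_{\min}$; note that $r\le K\le1/\pi_{\min}$. Let $Q$ maximize $\Phi_\gamma$. Write
\[
Q=\begin{bmatrix}x&\sqrt x\,p^\T\\\sqrt x\,p&R\end{bmatrix}=B^\T B,\qquad
B=\begin{bmatrix}\sqrt x&p^\T\\0&(R-pp^\T)^{1/2}\end{bmatrix},
\]
with $p=0$ if $x=0$. Put $\tau=\|R\|_\F\le\sqrt K$ and $\mu=\lambda_1x/(1+\lambda_1x)$. We must show that $\tau=0$.

Multiply the first coordinate of $\xi=Bu+\varepsilon$ by $\sqrt{1-\mu}$. The result is the vector $\eta$ of Lemma~\ref{lem:expansion}, with
\[
\delta_k=Tw_k,\qquad T=\binom{\sqrt{1-\mu}\,p^\T}{(R-pp^\T)^{1/2}},\qquad T^\T T\preceq R .
\]
Since $\E\xi_1^2=1+\lambda_1x+p^\T\Lambda_2p$, this change of scale gives
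\[
\psi(Q)=\KL(\eta)-\tfrac12\log(1+\lambda_1x)+\tfrac\mu2\E\xi_1^2=\KL(\eta)+\psi(xe_1e_1^\T)+\tfrac\mu2p^\T\Lambda_2p .
\]
We have $\|w_k\|^2\le\lambda_2/\pi_{\min}$. Hence $\epsilon^2\le C\lambda_2\min(\tau,1)$, $\epsilon_1\le C\sqrt{\lambda_2}\|p\|$ and $\|\Delta\|_\F\le\lambda_2\tau$. In particular, the lemma applies when $c_0$ is small. For the penalty, a Schur complement gives
\[
h(Q)=h(x)+h(R)-\log\Big(1-\frac{x\,p^\T(I-R)^{-1}p}{1-x}\Big)\ge h(x)+\frac{\tau^2}2+\frac{\tau^3}{3\sqrt K}+\frac{x\|p\|^2}{1-x}.
\]
Combining these bounds with \eqref{eq:critical},
\begin{align}
\Phi_\gamma(Q)-\varphi(q)\le{}&\underbrace{\varphi(x)-\varphi(q)+\frac{\lambda_2^2}2(\mu^2-m^2)\tau^2}_{\text{(A)}}
+\underbrace{C\mu\lambda_2^2\|p\|\tau^{3/2}-\frac{\|p\|^2}2\Big(\frac{\gamma x}{1-x}-\lambda_2\mu\Big)}_{\text{(B)}}\nonumber\\
&+C\lambda_2^3\tau^3-\frac{\lambda_2^2\tau^3}{6\sqrt K}.\label{eq:AB}
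\end{align}
If $x=0$, then (A) and (B) are non-positive. Otherwise Lemma~\ref{lem:structure} gives $x\ge q$, so $\mu\ge m$.

For (A), use \eqref{eq:scalar} and $\lambda_1\,dx\ge d\mu$ to get
\[
\varphi(q)-\varphi(x)\ge\frac12\int_m^\mu a(a-m)\,da\ge\frac14\int_m^\mu a(a^2-m^2)\,da=\frac{(\mu^2-m^2)^2}{16}.
\]
Completing the square gives $\text{(A)}\le\lambda_2^4\tau^4$.

For (B), the first identity in \eqref{eq:scalar} gives $\lambda_1\ge\sqrt\gamma\,(1+m/2)\ge\lambda_2(1+m/2)$. The second gives $\gamma x/(1-x)\ge\lambda_1\mu(1+\mu-m)$. Therefore
\[
\frac{\gamma x}{1-x}-\lambda_2\mu\ge\lambda_2\mu\Big(\mu-\frac m2\Big)\ge\frac{\lambda_2\mu^2}2 .
\]
Completing the square in $\mu\|p\|$ gives $\text{(B)}\le C^2\lambda_2^3\tau^3$.

For $\lambda_2\le1$, the right side of \eqref{eq:AB} is thus at most $\lambda_2^2\tau^3\big(C'\lambda_2-1/(6\sqrt K)\big)$. The left side is non-negative because $Q$ is a maximizer. If $c_0$ is small enough, this forces $\tau=0$, and then $Q=xe_1e_1^\T$. Theorem~\ref{thm:lower} follows in case (ii).\hfill$\square$

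\section{Conclusion}

For every regular mixture, the second eigenvalue transition of \cite{source} occurs strictly after the spikes have become resolvable. For two equally likely spikes, and for sufficiently close spikes, the exact resolution threshold is $\sqrt{\gamma/(1+2m^2)}$. One reweighting of the covariance matrix attains it, so there is no computational gap in these cases. The possible saving in sample size can approach a factor of three but never reaches it.

The lower bound concerns estimating a direction. We have not proved the corresponding bound for testing one spike against several. We also have not made $c_0$ explicit, and the exact threshold remains open for mixtures outside cases (i) and (ii).

\appendices

\section{Cited results and concentration bounds}\label{app:A}

\begin{theorem}[Benaych-Georges and Nadakuditi \cite{bgn}]\label{thm:bgn}
Let $X$ be a $d\times n$ standard Gaussian matrix. Let $W$ be independent of $X$, with rank $r$, and suppose that the squared singular values of $W/\sqrt n$ tend to $\vartheta_1\ge\dots\ge\vartheta_r>0$. Put $\rho(\vartheta)=(1+\vartheta)(1+\gamma/\vartheta)$ for $\vartheta>\sqrt\gamma$, and $\rho(\vartheta)=(1+\sqrt\gamma)^2$ otherwise. Then the $j$th squared singular value of $(W+X)/\sqrt n$ tends to $\rho(\vartheta_j)$ for $j\le r$.

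If $\vartheta_1>\max(\vartheta_2,\sqrt\gamma)$, the squared overlaps of the top left and right singular vectors of $W+X$ with those of $W$ tend to $q$ and $m$, given by \eqref{eq:mq} with $\lambda_1=\vartheta_1$. Their overlaps with the other $r-1$ singular vectors of $W$ tend to zero.
\end{theorem}

\begin{theorem}[Miolane \cite{miolane}, Theorem 2, specialized]\label{thm:miolane}
In model \eqref{eq:lowrank}, for every $\gamma>0$,
\[
\frac{\KL(Y)}d\to\frac1\gamma\max_{0\preceq Q\prec I}\Phi_\gamma(Q),
\]
and every maximizer satisfies \eqref{eq:fixed}.
\end{theorem}
\begin{proof}
We explain the specialization. The cited theorem treats two independent factors whose rows are i.i.d.\ with finite, invertible covariance. With $V$ replaced by $G/\sqrt d$, where $G$ is a $d\times r$ standard Gaussian matrix, it gives the limit
\[
\sup_{Q\succeq0}\inf_{A\succeq0}\Big\{\frac{\psi(Q)}\gamma+\frac12\Tr\big((I-Q)A\big)-\frac12\log\det(I+A)\Big\}.
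\]
The infimum equals $\Phi_\gamma(Q)/\gamma$ if $Q\prec I$, and $-\infty$ otherwise.

To pass to a uniform frame, take $V=G(G^\T G)^{-1/2}$ and interpolate linearly from $W_0=VU^\T$ to $W_1=GU^\T/\sqrt d$. Then $\E\|W_1-W_0\|_\F^2=O(1)$, so
\[
\Big|\frac{d}{dt}\KL(W_t+X)\Big|=\big|\E\big\langle\E[W_t\mid W_t+X],\,W_1-W_0\big\rangle\big|=O(\sqrt n).
\]
The limit is therefore unchanged.

Finally, $\nabla\psi=M/2$ by the matrix I-MMSE relation (see \cite{reeves}). At a maximizer, the matrix $E=M(Q)-\gamma Q(I-Q)^{-1}$ satisfies $E\preceq0$ and $EQ=0$. Its compression to $\ker Q$ is that of $M(Q)\succeq0$. Hence $E=0$.
\end{proof}

\begin{lemma}\label{lem:edge}
Let $0\preceq D\preceq I_n$ be deterministic, with spectral distribution tending to the law of $\omega$. Let $G=X_0D^{1/2}/\sqrt n$, where $X_0$ is a $d'\times n$ standard Gaussian matrix and $d'/n\to\gamma$. Then $\|G\|_\op^2\le\zeta(1)+o_P(1)$. Moreover, for $\ell>1$ and bounded deterministic vectors $x,y$,
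\begin{equation}\label{eq:detequiv}
x^\T\big[(I-G^\T G/\zeta(\ell))^{-1}-(I-D/\ell)^{-1}\big]y\to0 .
\end{equation}
\end{lemma}
\begin{proof}
We use Gordon's comparison \cite{gordon}. Let $x,y$ range over unit vectors, put $w=D^{1/2}y$, and let $g,g'$ be independent standard Gaussian vectors. The increment variances of $\|w\|\,g\cdot x+g'\cdot w$ exceed those of $x^\T X_0w$ by at least $(\|w\|-\|w'\|)^2$. Since $\|w\|^2+\|(\ell I-D)^{1/2}y\|^2=\ell$, Cauchy--Schwarz gives
\[
\big(\|w\|\,g\cdot x+g'\cdot w\big)^2\le\ell\big(\|g\|^2+g'^\T D(\ell I-D)^{-1}g'\big).
\]
The Sudakov--Fernique inequality then yields $\limsup\E\|G\|_\op\le\sqrt{\zeta(\ell)}$. Gaussian concentration and $\ell\downarrow1$ prove the first claim.

For $\operatorname{Im}z>0$, the Mar\v{c}enko--Pastur equation $\zeta(\ell)=z$ has a unique solution with $\operatorname{Im}\ell>0$. For this $\ell$, \eqref{eq:detequiv} is the deterministic equivalent for the resolvent of a sample covariance matrix \cite[Theorem 1]{rm}. At a real $\ell>1$ we have $\zeta'(\ell)>0$, so that result applies to $\ell+i\epsilon$ for all small $\epsilon>0$. By the first claim, both matrices in \eqref{eq:detequiv} are Lipschitz in $\epsilon$, with a bounded constant, with probability tending to one. Let $\epsilon\downarrow0$.
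\end{proof}

\section{Computation of the finite-dimensional channel}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
Here $\tilde u=\Lambda^{-1/2}u=\alpha(1,\sigma)$ with a uniform sign $\sigma$, and we may take $\xi=P^{1/2}\tilde u+\varepsilon$. The vector $\eta=(I-N)^{1/2}\xi$ has identity covariance, and
\[
\eta\mid\sigma\sim\N(0,I+\sigma C),\qquad C=N^{1/2}JN^{1/2},\qquad J=\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
The trace and determinant show that $C$ has eigenvalues $b_+$ and $-b_-$. Also $b_+\le\|N\|_\op<1$.

\smallskip
\noindent$\bullet$ \textbf{Step 1: the formula.} Let $\phi$ be the density of $\eta$, and put $\chi=\eta+\nabla\log\phi(\eta)$. Integration by parts gives $\E[\chi\eta^\T]=0$. Tweedie's formula gives $\E[\tilde u\mid\xi]=N^{1/2}\eta+(I-N)N^{-1/2}\chi$. Hence
\begin{equation}\label{eq:tweedie}
\tilde M=N+(I-N)N^{-1/2}\E[\chi\chi^\T]N^{-1/2}(I-N).
\end{equation}
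Use coordinates in an orthonormal eigenbasis $o_\pm$ of $C$, and let $\hat\sigma=\E[\sigma\mid\eta]$. For the coordinate $i$ with eigenvalue $b\in\{b_+,-b_-\}$,
\[
\chi_i=\eta_i-\eta_i\E\Big[\frac1{1+\sigma b}\,\Big|\,\eta\Big]=\frac{b\,\eta_i(\hat\sigma-b)}{1-b^2}.
\]
Since $\hat\sigma$ is even in each coordinate, $\E[\chi_+\chi_-]=0$. Since $\E[\eta_i^2\hat\sigma]=b$,
\[
\E\chi_\pm^2=b_\pm^2\,\frac{1-A_\pm}{1-b_\pm^2},\qquad\text{where}\quad A_\pm:=\frac{\E[\eta_\pm^2(1-\hat\sigma^2)]}{1-b_\pm^2}.
\]
In particular $A_\pm\le1$.

The vectors $N^{1/2}o_\pm$ are eigenvectors of $NJ$, and their outer products sum to $N$. Up to sign, they therefore equal $\sqrt{(1\pm\varrho)/2}\,(\sqrt\mu,\pm\sqrt\nu)$. Also $b_\pm N^{-1/2}o_\pm=\pm JN^{1/2}o_\pm$, and $(I-N)(\sqrt\nu,\pm\sqrt\mu)^\T=c_\pm$. Substituting into \eqref{eq:tweedie} gives the formula for $\tilde M$.

\smallskip
\noindent$\bullet$ \textbf{Step 2: the bounds.} Let $\phi_{\pm1}$ be the conditional densities of $\eta$, and put $a=\frac12\log(\phi_1/\phi_{-1})$. Then $\hat\sigma=\tanh a$ and $\phi=\sqrt{\phi_1\phi_{-1}}\cosh a$. The function $\sqrt{\phi_1\phi_{-1}}$ is the density of $\N(0,I-C^2)$ multiplied by
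\[
\kappa_0=\big((1-b_+^2)(1-b_-^2)\big)^{1/4}\le1 .
\]
Substitute $\eta_\pm=\sqrt{1-b_\pm^2}\,g_\pm$. With $g_\pm$ independent standard Gaussians, we find
\[
A_\pm=\kappa_0\E[g_\pm^2\sech a],\qquad1=\E\eta_\pm^2=\kappa_0(1-b_\pm^2)\E[g_\pm^2\cosh a].
\]
By Cauchy--Schwarz, $\E[g_\pm^2\sech a]\,\E[g_\pm^2\cosh a]\ge1$. So $A_\pm\ge\kappa_0^2(1-b_\pm^2)$.

For the last bound, put $G_1=(g_+^2-g_-^2)/2$ and $G_2=(g_+^2+g_-^2)/2$. Then
\[
a=sG_1+y,\qquad y=\varrho sG_2-\tfrac12(\artanh b_+-\artanh b_-)\le\varrho sG_2 .
\]
Given $G_2$, the variable $G_1$ is symmetric. Therefore
\[
A_--A_+=-2\kappa_0\E[G_1\sech a]=\kappa_0\E\Big[|G_1|\big(\sech(s|G_1|-y)-\sech(s|G_1|+y)\big)\Big].
\]
The difference in parentheses is non-positive if $y\le0$. It is at most $y$ otherwise, because $\sech$ is $\frac12$-Lipschitz. Since $|G_1|\le G_2$ and $\E G_2^2=2$, we get $A_--A_+\le2\varrho s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
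Let $\mathcal L$ be the density of $\eta$ with respect to the standard Gaussian measure. For $\|A\|_\op\le1/4$, the corresponding density of $\N(0,I+A)$ is a smooth $L^3$-valued function of $A$. Taylor expansion in the $\delta_k$ therefore gives, uniformly in $\mu$,
\[
\mathcal L=1+\mathcal L_1+\mathcal L_2+\mathcal L_3+O_{L^3}(\epsilon^4),\qquad\|\mathcal L_j\|_{L^3}=O(\epsilon^j),
\]
where $\mathcal L_j$ is homogeneous of degree $j$ in the $\delta_k$.

To compute these terms, map a function $F$ to $y\mapsto\E[F(g)e^{y\cdot g-\|y\|^2/2}]$, with $g$ standard Gaussian. This sends Hermite polynomials to monomials. It is an isometry when the monomials $\prod_iy_i^{j_i}$ are taken to be orthogonal, with squared norms $\prod_ij_i!$. The image of $\mathcal L$ is
\[
\sum_k\pi_k\exp\Big(\sqrt\mu\,y_1(\delta_k\cdot y)+\tfrac12(\delta_k\cdot y)^2\Big).
\]
As the $\delta_k$ are centered, $\mathcal L_1=0$. The images of the next two terms are
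\[
\mathcal L_2\mapsto\tfrac12(1+\mu y_1^2)\,y^\T\Delta y,\qquad
\mathcal L_3\mapsto\big(\tfrac12\sqrt\mu\,y_1+\tfrac16\mu^{3/2}y_1^3\big)\sum_k\pi_k(\delta_k\cdot y)^3 .
\]
Terms of different degree in $y$ are orthogonal, so
\[
\|\mathcal L_2\|^2=\tfrac12\|\Delta\|_\F^2+\tfrac{\mu^2}4\big\|y_1^2\,y^\T\Delta y\big\|^2,\qquad
\langle\mathcal L_2,\mathcal L_3\rangle=\tfrac{\mu^{3/2}}4\Big\langle y_1^2\,y^\T\Delta y,\ y_1\sum_k\pi_k(\delta_k\cdot y)^3\Big\rangle .
\]
If $\epsilon_1=0$, the last squared norm equals $4\|\Delta\|_\F^2$ and the last inner product is zero. The deviations from these values are averages over $k,l$ of fixed homogeneous polynomials in $(\delta_k,\delta_l)$, of degrees four and five, that vanish when both first coordinates do. They are thus $O(\epsilon_1\epsilon^3)$ and $O(\epsilon_1\epsilon^4)$. It follows that
\[
\E(\mathcal L-1)^2=\frac{1+2\mu^2}2\|\Delta\|_\F^2+O(\mu\epsilon_1\epsilon^3+\epsilon^6),\qquad\E|\mathcal L-1|^3=O(\epsilon^6).
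\]
The inequality $x\log x\le(x-1)+\frac12(x-1)^2+\frac12|x-1|^3$, valid for $x\ge0$, finishes the proof.
\end{proof}

\section{Many Subpopulations}\label{app:C}

Theorem~\ref{thm:lower} does not extend to all regular mixtures, and $c_0$ cannot be chosen independently of $\pi_{\min}$. The mechanism is the one known for Gaussian mixture clustering \cite{banks}: small subpopulations can be found by exhaustive search.

\begin{proposition}
Fix any $\gamma>0$ and $\lambda_1>\lambda_2>0$. For all sufficiently large $K$, some estimator resolves the spikes of the mixture \eqref{eq:equi} with these eigenvalues.
\end{proposition}
\begin{proof}
The mixture has $\beta=\lambda_1+(K-1)\lambda_2$, $\theta=(\lambda_1-\lambda_2)/\beta$ and $\|w_k\|^2=(K-1)\lambda_2$. Let $n_0=\lfloor n/(2K)\rfloor$. Let $\mathcal X\subset\R^n$ consist of the vectors with $n_0$ non-zero entries, each equal to $\pm n_0^{-1/2}$. With $\delta^2=\log(4eK)/K$, we have $|\mathcal X|\le e^{\delta^2n}$ for large $n$.

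By Gaussian concentration and a union bound, with probability tending to one, all $x\in\mathcal X$ satisfy
\[
\big|\|Xx\|-\sqrt{\gamma n}\big|\le2\delta\sqrt n,\qquad\|V^\T Xx\|\le2\delta\sqrt n,\qquad\Big|\sum_i\alpha_ix_i\Big|\le2\delta\sqrt n .
\]
On this event $\|(I-\Pi)Yx\|^2/n=\gamma+O(\delta)$ for all $x\in\mathcal X$, with constants independent of $K$.

Let $x^0\in\mathcal X$ be supported on the first $n_0$ observations with $z_i=1$, and give it the signs of the $\alpha_i$. Then
\[
\frac1n\Big\|\sum_ix_i^0\alpha_iw_{z_i}\Big\|^2\to\frac{(K-1)\lambda_2}{2K}(\E|\alpha|)^2>\frac{\lambda_2}7,
\]
so $\|\Pi Yx^0\|^2/n\ge\lambda_2/7-O(\delta)$. A maximizer $x^*$ of $\|Yx\|$ over $\mathcal X$ therefore also satisfies $\|\Pi Yx^*\|^2/n\ge\lambda_2/7-O(\delta)$. The estimator $\hat x=Yx^*/\|Yx^*\|$ has
\[
\|\Pi\hat x\|^2\ge\frac{\lambda_2}{\lambda_2+7\gamma}-O(\delta),
\]
which is positive for large $K$.
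\end{proof}

\end{document}
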